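# K-user D2D Coded Caching with One Random Sender at the Minimum Cache Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In device-to-device (D2D) coded caching with random requesters, the users that ask for no file serve the others, and the roles are unknown when the caches are filled. With $K$ users, $N$ files and one sender, the smallest feasible cache size is $N/2$. At this size, Wang, Liu and Kang achieved the rate $\frac12\min\{N,K-1\}$ by encoding each file with an MDS code, and found the optimal rate for $K=3$. We study how far the MDS rate can be lowered for $K\ge3$ and $N\ge 2$ by zero-error schemes, linear or not.

For $N=2$, we prove that the optimal rate is
$$1-\frac1{5\cdot2^{K-2}-2},$$
which extends the value $7/8$ for three users to every $K$. For each fixed $N$, we find the largest possible saving over the MDS rate up to a factor $1+o(1)$ as $K\to\infty$. The same construction saves at least 10% whenever $N=K-1$.

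We also show that the MDS rate is optimal for $N\ge12(K-2)$, and is not optimal for $N\le1.38(K-1)$ when $K$ is large. With $s$ senders and at least two requesters, the corresponding MDS rate at cache size $N/(s+1)$ is optimal for $N\ge12(K-s-1)$ and not optimal for $N\le K-s$.

## I. Introduction

Coded caching [1] uses the storage of the users to reduce the traffic at the time of their requests. With a central server, the optimal rate is known within a factor of about two [2], and coding across files is known to help when files are few [3], [4]. In D2D coded caching [5], the server only fills the caches and the users perform the delivery. The optimal D2D rate under uncoded placement and one-shot delivery was found in [6].

Several models leave the roles of the users open during placement. In hotplug caching, some users go offline and a server serves the rest [7], [8]. In partially cooperative networks, every user requests a file but some do not transmit [9], [10]. In the model of Wang, Liu and Kang [11], any $K-s$ users request files and the other $s$ users are the senders.

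For $K=3$ and $s=1$, the entire rate-memory tradeoff is given in [11, Theorem 1]. For general $K$ and $s$, three achievable points are given in [11, Theorem 3], without a converse. The first is
$$(M,R)=\Big(\frac N{s+1},\ \frac s{s+1}\min\{N,K-s\}\Big).\tag{1}$$
It lies at the minimum cache size. Each user stores one MDS-coded symbol of each file, and each sender forwards its symbols of the requested files.

At this cache size, a requester's cache is independent of everything the senders hold. The situation resembles a server with cacheless users, for whom sending the requested files is optimal. Even so, for $N=2$ and $K=3$ the optimal rate is $7/8$, while (1) gives $1$ [11]. We ask how large such savings can be, and for which libraries they exist. We are not aware of an earlier improvement of (1) for $K\ge4$.

### A. Main Contributions

All results concern zero-error schemes at the minimum cache size, with at least two files and two requesters. The converses allow nonlinear placement and delivery.

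1) For one sender and two files, we find the optimal rate for every $K$. For any fixed $N$, we find the optimal saving as $K\to\infty$, including its leading constant.

2) For one sender, we improve (1) by a constant factor whenever $(K-1)/N$ is at least one and bounded.

3) For one sender, we show that the number of files needed to make (1) optimal is linear in $K$. For large $K$, it lies between $1.38(K-1)$ and $12(K-2)$.

4) For $s$ senders, we prove that (1) is optimal if $N\ge12(K-s-1)$ and is not optimal if $N\le K-s$.

## II. System Model

We use the model of [11] with $s=1$ until Section V-B. There are $K\ge3$ users and $N\ge2$ independent files $W_1,\dots,W_N$, each uniform on $F$ bits. We write $[N]=\{1,\dots,N\}$, $W_B=(W_n)_{n\in B}$ and $W_{-n}=W_{[N]\setminus\{n\}}$. Entropies are normalized by $F$.

In the placement phase, User $k$ stores a function $Z_k$ of the files, of $MF$ bits. In the delivery phase, an arbitrary User $j$ is the sender, and each of the other
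$$r=K-1$$
users requests one file. The demand $d=(d_k)_{k\ne j}$ is public. The sender broadcasts a function of $Z_j$, from which each requester $k$ must recover $W_{d_k}$ without error, using $Z_k$. The worst-case rate $R$ is the largest signal length over all senders and demands, divided by $F$.

Any two caches determine all the files, so $M\ge N/2$. We fix $M=N/2$ and let $R^*$ be the infimum of $R$ over all schemes and all $F$. For $j\ne k$, the map $W_{[N]}\mapsto(Z_j,Z_k)$ is then a bijection. Hence $Z_j$ and $Z_k$ are uniform and independent, each with entropy $N/2$. The rate in (1) becomes
$$R_{\rm MDS}=\tfrac12\min\{N,r\}.$$

### A. Symmetry

In the converse proofs, each entropy is averaged over the $N!\,K!$ schemes obtained by relabeling the files and the users, as in [2]. This has the same effect as the symmetric schemes of [4], [11]. Linear entropy inequalities that hold for every scheme also hold for the averages, and the averages are invariant under relabeling.

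## III. Main Results

**Theorem 1.** For $N=2$, $M=1$ and every $K\ge3$,
$$R^*=1-\frac1{5\cdot2^{K-2}-2}.$$

**Theorem 2.** Let $M=N/2$.

(1) For all $N\ge2$, $K\ge3$ and $g\in\{2,\dots,N\}$,
$$\frac N2\Big[1-\Big(1-\frac1N\Big)^r\Big]\le R^*\le\frac N2\Big[1-\frac g{g^2+g-1}\Big(1-\frac1g\Big)^{gr/N}\Big].\tag{2}$$

(2) For fixed $N\ge2$ and $K\to\infty$,
$$\frac N2-R^*=(1+o(1))\,\frac{N^2}{2(N^2+N-1)}\Big(1-\frac1N\Big)^{K-1}.\tag{3}$$

**Theorem 3.** Let $M=N/2$ and $K\ge3$.

(1) If $N\ge12(K-2)$, then $R^*=R_{\rm MDS}=\frac{K-1}2$.

(2) We have $R^*<R_{\rm MDS}$ if $2\le N\le r$, and also if $N>r$ and
$$\sum_{i=N-r+1}^N\frac1i>2-\frac rN.\tag{4}$$
For all sufficiently large $K$, this covers $2\le N\le1.38(K-1)$.

**Remark 1.** For $K=3,4,5,6$, Theorem 1 gives $\frac78,\frac{17}{18},\frac{37}{38},\frac{77}{78}$. The first value is due to [11]. All the rates in Theorem 1 are attained by linear schemes.

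**Remark 2.** For $K=3$, the MDS rate is optimal as soon as files outnumber requesters [11]. This fails for larger $K$. For example, (4) holds for $N=K=5$, since $\frac{77}{60}>\frac65$.

## IV. Proofs of Theorems 1–3

### A. Achievability

#### 1) A general construction

A *pattern* $\pi$ consists of a nonzero vector space $V$, vectors $h_1,\dots,h_N\in V$, and sets $I_1,\dots,I_r\subseteq[N]$ such that $(h_n)_{n\in I_k}$ is a basis of $V$ for each $k$. Patterns are defined over $\mathbb F_2$ and used over a large extension $\mathbb F_q$. Put
$$I=\bigcup_kI_k,\qquad T_n(\pi)=\{k:n\in I_k\}.$$

The space $V$ will be a part of the sender's cache. Requester $k$ reads this part in the basis indexed by $I_k$, and needs the coordinate of $h_n$ only if it requests $W_n$. Define the *saving* and the *cost* of the pattern by
$$\beta(\pi,d)=\dim\bigcap_{k=1}^r\operatorname{span}\{h_n:n\in I_k\setminus\{d_k\}\},$$
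$$\gamma(\pi)=|I|-\dim V+\binom r2^{-1}\sum_{k<l}|I_k\cup I_l|.$$

A nonempty finite family of patterns, with repetitions allowed, is *symmetric* if the number of its patterns with $T_n(\pi)=T$ depends only on $t=|T|$. We call this number $\mu_t$.

**Proposition 1.** For every symmetric family, there is a linear scheme with $M=N/2$ whose rate, for any sender and any demand $d$, is
$$\frac N2\Big(1-\frac{\sum_\pi\beta(\pi,d)}{\sum_\pi\gamma(\pi)}\Big).\tag{5}$$

One placement has to realize the family for all $K$ senders. The next lemma lets the senders share the required space. Its proof, in Appendix A, uses an exterior algebra in characteristic two. Exterior algebras were used earlier to construct regenerating codes [12], [13].

**Lemma 1.** Let $q>K$ be a power of two and let $t\in[r]$. There are an $\mathbb F_q$-space $\mathcal E_t$, subspaces $A_1,\dots,A_K$, and vectors $e_{j,T}$ indexed by $j\in[K]$ and the $t$-subsets $T$ of $[K]\setminus\{j\}$, such that:

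(a) $\dim A_j=\binom rt-\binom{r-2}t$.

(b) If $k\in T$, then $e_{j,T}\in A_j+A_k$.

(c) For fixed $j$, the vectors $e_{j,T}$ are independent modulo $A_j$.

(d) For $j\ne l$, we have $A_j\cap A_l=0$. Moreover, the vectors $e_{j,T}$ with $l\notin T$ and $e_{l,T}$ with $j\notin T$ are jointly independent modulo $A_j+A_l$.

*Proof of Proposition 1.* We first construct the kernels of the caching functions in a larger space.

*Kernels.* For each file $n$, let $\Omega_n$ be the direct sum of $\mu_t$ copies of $\mathcal E_t$ for each $t\in[r]$. Let $\Omega=\bigoplus_n\Omega_n$, and let $\bar A_j\subseteq\Omega$ be the sum of all the copies of $A_j$. The number in (a) counts the $t$-subsets of $[r]$ that meet a fixed pair $\{k,l\}$. Therefore
$$\dim\bar A_j=\sum_\pi|I_k\cup I_l|\qquad\text{for every pair }k\ne l.$$

For each sender $j$, identify $[K]\setminus\{j\}$ with $[r]$ in increasing order. For each $n$ and each nonempty $T$, match the $\mu_{|T|}$ patterns having $T_n(\pi)=T$ with the $\mu_{|T|}$ copies of $e_{j,T}$ in $\Omega_n$. Write $e_{j,\pi,n}$ for the copy matched with $\pi$, and define
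$$U_j=\bar A_j+\sum_\pi\Big\{\sum_{n\in I}c_ne_{j,\pi,n}:\ \sum_{n\in I}c_nh_n=0\Big\}.$$
By (c), the dimension of $U_j$ is $u:=\sum_\pi\gamma(\pi)$.

Let $l\ne j$. If $n\in I_l$, then $e_{j,\pi,n}\in\bar A_j+\bar A_l$ by (b). Every other $h_n$ is a combination of the basis indexed by $I_l$. Thus $U_j+U_l$ contains every $e_{j,\pi,n}$, and likewise every $e_{l,\pi,n}$. It follows that
$$U_j+U_l=\bar A_j+\bar A_l+\operatorname{span}\{e_{j,\pi,n},e_{l,\pi,n}\}.$$
By (b) and (d), this space has dimension
$$2\dim\bar A_j+2\sum_\pi(|I|-\dim V)=2u,$$
so $U_j\cap U_l=0$. The space is also the direct sum of its intersections with $\Omega_1,\dots,\Omega_N$. These intersections are copies of one another, so each has dimension $L=2u/N$.

*Placement.* For each $n$, choose a linear map $\Omega_n\to\mathbb F_q^L$ that is bijective on $(U_j+U_l)\cap\Omega_n$ for all $j\ne l$. This asks for $\binom K2$ nonzero determinant polynomials not to vanish, which is possible for large $q$. Together these maps give a map $\Psi:\Omega\to(\mathbb F_q^L)^N$ that is bijective on each $U_j\oplus U_l$.

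Regard the library as a vector $W\in(\mathbb F_q^L)^N$. User $j$ stores $W$ modulo $\Psi(U_j)$. This takes $NL-u=NL/2$ symbols, so $M=N/2$.

*Delivery.* Let $j$ be the sender. By (c) and the definition of $U_j$, the assignments $h_n\mapsto e_{j,\pi,n}$, $n\in I$, embed the direct sum of the spaces $V$ of all the patterns into $\Omega/U_j$.

Within each $V$, take the intersection that defines $\beta(\pi,d)$. Let $\Lambda\supseteq U_j$ be such that $\Lambda/U_j$ is the image of the sum of these intersections. Then $\dim\Lambda=u+\sum_\pi\beta(\pi,d)$. For each requester $k$, expanding in the bases $I_k$ and applying (b) gives
$$\Lambda\subseteq U_j\oplus\{y\in U_k:\ y\text{ has zero component in }\Omega_{d_k}\}.\tag{6}$$

The sender transmits $W$ modulo $\Psi(\Lambda)$. This is a function of its cache and takes $u-\sum_\pi\beta(\pi,d)$ symbols, which gives (5). Requester $k$ then knows $W$ modulo $\Psi(\Lambda)\cap\Psi(U_k)$. By (6), every vector in this intersection vanishes on file $d_k$. Hence the requester decodes $W_{d_k}$. ∎

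#### 2) The upper bounds in Theorems 1 and 2

A labeling $f:[r]\to[N]$ defines a pattern with $V=\mathbb F_q$, all $h_n=1$, and $I_k=\{f(k)\}$. Its saving is one if $f(k)\ne d_k$ for all $k$, and zero otherwise. Its cost is
$$\gamma(f)=|\operatorname{im}f|+1-\kappa(f),\tag{7}$$
where $\kappa(f)$ is the fraction of pairs $k<l$ with $f(k)=f(l)$.

For $N=2$, take all $2^r$ labelings. The total saving is one for every demand. The mean of $\kappa$ is $1/2$, so
$$\sum_f\gamma(f)=(2^{r+1}-2)+2^{r-1}=5\cdot2^{K-2}-2.\tag{8}$$
This proves the achievability of Theorem 1.

For example, let $K=4$. The spaces $A_j$ have dimensions $2,3,1$ for $t=1,2,3$, so $\dim\bar A_j=12$. Each of the six nonconstant labelings adds one vector to $U_j$. Each file and each cache has 18 symbols, and the sender transmits 17.

For general $N$, take one pattern for each pair $(G,f)$ with $G\subseteq[N]$, $|G|=g$ and $f:[r]\to G$. The mean cost is at most $g+1-1/g$. By Jensen's inequality, the mean saving is
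$$\mathbb E_G\Big[(1-1/g)^{|\{k:\,d_k\in G\}|}\Big]\ge(1-1/g)^{gr/N}.$$
Proposition 1 now gives the upper bound in (2). The choice $g=N$ gives the achievability of (3). The bound also shows that $R^*<N/2$, which proves Theorem 3(2) for $N\le r$.

#### 3) Theorem 3(2) for $N>r$

Let $V$ be $\mathbb F_q^N$ modulo the all-one vector, and let $h_n$ be the class of the $n$-th unit vector. Take one pattern for each injection $f:[r]\to[N]$, with $I_k=[N]\setminus\{f(k)\}$. This family is symmetric, and each pattern has cost $N+1$.

Suppose that the requests are distinct. The intersection defining $\beta$ consists of the classes of vectors $x$ with $x_{f(k)}=x_{d_k}$ for all $k$. Thus $\beta+1$ is the number of components of the graph on $[N]$ with edges $f(k)\to d_k$. This graph consists of paths and cycles, so
$$\beta=N-r-1+(\text{number of cycles, including loops}).$$

We use the usual sequential count of cycles. Reveal $f(1),\dots,f(r)$ in order. Before step $k$, the vertex $d_k$ starts a path, possibly of length zero. The new edge closes a cycle exactly when $f(k)$ is the end of this path, which has probability $1/(N-k+1)$. The mean number of cycles is therefore the left side of (4), which we call $\eta$.

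By (5), the rate for distinct requests is
$$\frac N2\cdot\frac{r+2-\eta}{N+1}.$$
This is less than $r/2$ exactly when (4) holds.

Use this scheme on a fraction $1/N$ of each file and the MDS scheme on the rest. For distinct requests, the rate stays below $r/2$. For all other requests, it is at most
$$\Big(1-\frac1N\Big)\frac{r-1}2+\frac12<\frac r2.$$

Finally, if $r<N\le1.38r$, then $\eta\ge\ln\frac{1.38r+1}{0.38r+1}$. This bound exceeds $1.28$ for large $r$, while $2-r/N<1.28$. Theorem 3(2) is proved.

### B. Converse

#### 1) An inequality that matches the cost

For $j\ne k$, view $W_n$ as a matrix whose rows are indexed by the values of $Z_j$ and whose columns are indexed by the values of $Z_k$. Let $P^j_{k,n}$ be the list of entries in row $Z_j$. Grouping inputs in this way is standard in zero-error coding with side information; see [14]. The variables $P^j_{k,n}$ are functions of $Z_j$ and have three properties.

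**(P1)** The signal of sender $j$ determines $P^j_{k,d_k}$, by running the decoder of User $k$ on every value of $Z_k$. Also, $(P^j_{k,n})_{n\in[N]}$ determines $Z_j$, because the entries in any one column form a library whose $j$-th cache is $Z_j$.

**(P2)** The pair $(P^j_{k,n},P^k_{j,n})$ determines $W_n$. Indeed, an entry of a matrix does not change when we move to an identical row and then to an identical column.

**(P3)** Let $\Pi_B$ be the conditional distribution of $W_B$ given $Z_j$, regarded as a function of $Z_j$. For every $k\neq j$, the variables $(P^j_{k,n})_{n\in B}$ determine $\Pi_B$, since $Z_k$ is uniform and independent of $Z_j$. If a function $C$ of $Z_j$ determines $\Pi_B$, then $I(Z_j;W_B|C)=0$.

Put $Q^j_{k,n}=(P^j_{k,n'})_{n'\ne n}$. Now fix the sender, call its cache $Z$, drop the superscript, and number the requesters by $[r]$. For $J\subseteq[r]$ and $f:J\to[N]$, define
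$$Q_f=(Q_{k,f(k)})_{k\in J},\qquad w(f)=H(Z|Q_f).$$

**Lemma 2.** Let $C$ be a function of $Z$. Let $\mathcal F$ be a set of labelings $f:J\to[N]$ such that each $Q_f$ determines $C$. Then
$$\sum_{f\in\mathcal F}w(f)\le H(Z|C).$$

*Proof.* By (P1) and the chain rule, every $C'$ satisfies
$$\sum_nH(Z|C',Q_{k,n})=\sum_nH(P_{k,n}|C',Q_{k,n})\le\sum_nH(P_{k,n}|C',P_{k,1},\dots,P_{k,n-1})=H(Z|C').$$
Applying this to each $k\in J$ in turn gives $\sum_fH(Z|C,Q_f)\le H(Z|C)$, where the sum is over all labelings of $J$. Keep only the terms with $f\in\mathcal F$. ∎

The following lemma is proved in Appendix B. We extend $\kappa$ and $\gamma$ in (7) to labelings of $J$ by using the pairs in $J$.

**Lemma 3.** For $|J|\ge2$, with sums over all $f:J\to[N]$,
$$\sum_nH(Z|W_{-n})-\frac N2\ge\sum_f(|\operatorname{im}f|-1)\,w(f),\tag{9}$$
$$N-\sum_nH(Z|W_{-n})\ge\sum_f(2-\kappa(f))\,w(f).\tag{10}$$

The sum of (9) and (10) is
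$$\sum_{f:J\to[N]}\gamma(f)\,w(f)\le\frac N2.\tag{11}$$
Its coefficients are the costs of the construction. To connect it with the rate, put $\Delta=N/2-R$. By (P1), every demand $d$ satisfies
$$\Delta\le H(Z|P_{1,d_1},\dots,P_{r,d_r}).\tag{12}$$

#### 2) $N=2$

Here $Q_{k,n}=P_{k,3-n}$, so (12) says that $w(f)\ge\Delta$ for every $f:[r]\to[2]$. From (8) and (11),
$$(5\cdot2^{K-2}-2)(1-R)\le1.$$
This completes the proof of Theorem 1.

#### 3) General $N$

Put $\theta=1/(N-1)$. Subadditivity gives $H(Q_{k,n}|C)\le\sum_{n'\ne n}H(P_{k,n'}|C)$, which is equivalent to
$$\theta\sum_{n'\ne n}H(Z|C,P_{k,n'})\le(1-\theta)H(Z|C)+\theta H(Z|C,Q_{k,n}).\tag{13}$$

Fix $f:[r]\to[N]$. Average (12) over independent requests, with $d_k$ uniform on $[N]\setminus\{f(k)\}$. Applying (13) once for each requester gives
$$\Delta\le\sum_{J\subseteq[r]}\theta^{|J|}(1-\theta)^{r-|J|}\,w(f|_J).\tag{14}$$

Now let $f$ be uniformly random, and let $\mathcal T$ be any event concerning $f$. Multiply (14) by the indicator of $\mathcal T$ and take expectations. Since $\theta/N+1-\theta=1-1/N$, we obtain
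$$\Pr(\mathcal T)\,\Delta\le\Big(1-\frac1N\Big)^r\,\mathbb E_J\sum_{\varphi:J\to[N]}w(\varphi)\Pr(\mathcal T\mid f|_J=\varphi),\tag{15}$$
where $J$ contains each requester independently with probability $\theta^2$.

Lemma 2 with constant $C$ gives $\sum_\varphi w(\varphi)\le N/2$. Taking $\mathcal T$ to be the sure event therefore proves the lower bound in (2).

For (3), fix $N$. Let $\mathcal T$ be the event that each label occurs within $r^{2/3}$ of $r/N$ times. By Chebyshev's inequality, $\Pr(\mathcal T)=1-o(1)$, and $|J|\ge\theta^2r/2$ with probability $1-o(1)$. Smaller sets $J$ contribute $o(1)$ to the expectation in (15).

Let $|J|\ge\theta^2r/2$. Call $\varphi$ *balanced* if each label occurs within $2r^{2/3}$ of $|J|/N$ times.

- If $\varphi$ is not balanced, then $\mathcal T$ requires a specific label count outside $J$ to deviate from its mean by more than $r^{2/3}$. This has probability at most $r^{-1/3}$. These labelings contribute at most $\frac N2r^{-1/3}$ in total.
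- If $\varphi$ is balanced, then $\gamma(\varphi)=N+1-1/N+o(1)$, uniformly. By (11), these labelings contribute at most $\frac{N/2}{N+1-1/N}+o(1)$ in total.

None of the error terms depends on the scheme. Substituting into (15) proves the converse of (3), and with it Theorem 2.

#### 4) $N\ge12(K-2)$

Theorem 3(1) is the case $s=1$ of Theorem 4(1) below, whose proof is in Appendix C.

## V. Discussions

### A. A library that grows with the number of users

For fixed $N$, the saving in (3) is exponentially small in $K$. When $N$ grows with $K$, the relevant parameter is the number of requesters per file.

**Corollary 1.** Let $M=N/2$, $N\ge2$ and $x=(K-1)/N\ge1$. Then
$$\frac{(1-1/N)^{K-1}}{e\,(x+3)}\le1-\frac{R^*}{R_{\rm MDS}}\le(1-1/N)^{K-1}.$$
For $x=1$, we also have $R^*\le\frac9{10}R_{\rm MDS}$.

*Proof.* The right inequality is part of (2). For the left one, use (2) with $g=\min\{N,\lceil x\rceil+1\}$. Then $g/(g^2+g-1)\ge1/(x+3)$, which suffices if $g=N$. Otherwise $g-1\ge x$, and
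$$(1-1/g)^{gx}\ge e^{-gx/(g-1)}\ge e^{-x-1}\ge e^{-1}(1-1/N)^r.$$
The last claim is (2) with $g=2$. ∎

Thus, for bounded $x\ge1$, coding across files saves an amount of traffic that is linear in $K$.

### B. $K-s$ random requesters and $s$ senders

Now any $s$ users may be the senders. Each transmits a function of its own cache, and the rate is the total normalized length. Put $r=K-s$. The minimum cache size is $N/(s+1)$. At this size, any $s+1$ caches are independent and uniform, and are in bijection with the library.

**Theorem 4.** Let $s\ge1$, $r=K-s\ge2$ and $M=N/(s+1)$.

(1) If $N\ge12(r-1)$, the optimal zero-error rate is $\frac{sr}{s+1}$.

(2) If $2\le N\le r$, the optimal zero-error rate is strictly less than $\frac{sN}{s+1}$.

*Proof.* The rate in Part (1) is achieved in [11, Theorem 3], and the converse is in Appendix C.

For Part (2), start from the scheme of Section IV-A2 for $r+1$ users. It has files of $L$ symbols and caches $Z_k$ of $u=NL/2$ symbols, and always transmits fewer than $u$ symbols. By repeating it twice, we may assume that $L$ is even.

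Add $(s-1)L/2$ symbols to each file, and divide all the new symbols into blocks $Y_1,\dots,Y_{s-1}$ of length $u$. Add $s-1$ users, the $i$-th of which stores $Y_i$. An original User $k$ now stores
$$Z_k+\sum_iG_{k,i}Y_i,$$
where the $G_{k,i}$ are $u\times u$ matrices. The cache size is $N/(s+1)$.

Any set of $s+1$ users contains at least two original users, and some choice of the matrices lets this set recover the library. Namely, give two of its original users zero matrices, and let each of its other original users add a different block $Y_i$ whose owner is outside the set. So the determinant associated with each set is a nonzero polynomial. Over a large field, one choice works for all the sets.

Suppose that the senders are the new users and one original user. The new users transmit their caches, and the original sender applies its linear encoder to its modified cache. The requesters subtract all the terms involving the $Y_i$ and decode as before. This takes fewer than $su$ symbols. Any other set of senders transmits its caches, which takes $su$ symbols.

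Space sharing over all relabelings of the users now gives a rate below $sN/(s+1)$ for every sender set and every demand. ∎

## VI. Conclusions

We studied zero-error D2D coded caching with random requesters at the minimum cache size. With one sender, a linear construction and an entropy inequality with the same coefficients give the optimal rate for two files and any number of users. They also give the asymptotically optimal saving for any fixed number of files. The MDS scheme loses at least 10% when $N=K-1$, and it becomes optimal at a library size linear in $K$.

The exact rate for $K\ge4$ and $3\le N<12(K-2)$ is not determined here. We do not claim that the constants $1.38$ and $12$ are tight.

## Appendix A: Proof of Lemma 1

Let $\mathcal R=\mathbb F_q[x_1,\dots,x_K]/(x_1^2,\dots,x_K^2)$, let $\mathcal R_t$ be its part of degree $t$, and put $x_T=\prod_{i\in T}x_i$. In characteristic two, the partial derivatives $\partial_i$ are well-defined derivations of $\mathcal R$. They commute and satisfy $\partial_i^2=0$. Hence every linear combination $D=\sum_ic_i\partial_i$ satisfies $D^2=0$.

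Choose distinct nonzero $\lambda_1,\dots,\lambda_K\in\mathbb F_q$, and put
$$D_j=\sum_i(\lambda_i+\lambda_j)\partial_i,\qquad D_j'=\sum_i\lambda_i(\lambda_i+\lambda_j)\partial_i.$$
Let $\mathcal E_t=\mathcal R_t\oplus\mathcal R_t$. For $p\in\mathcal R_{t+1}$, define
$$\Phi_j(p)=(D_jp,\ D_j'p),\qquad E(p)=\Big(\sum_i\partial_ip,\ \sum_i\lambda_i\partial_ip\Big).$$
The required subspaces and vectors are
$$A_j=\Phi_j(x_j\mathcal R_t),\qquad e_{j,T}=E(x_jx_T).$$

*Proof of (a).* Neither $D_j$ nor $D_j'$ involves $\partial_j$. Thus, for $p$ of degree $t$ in the other $r$ variables,
$$\Phi_j(x_jp)=x_j\,(D_jp,\ D_j'p).\tag{16}$$
The coefficient vectors of $D_j$ and $D_j'$ are independent, because $r\ge2$ and the $\lambda_i$ are distinct. Every linear form has square zero, so invertible linear changes of variables are automorphisms of the algebra.

We can therefore replace the other variables by $y_1,\dots,y_r$ such that $D_j=\partial/\partial y_1$ and $D_j'=\partial/\partial y_2$. The common kernel in degree $t$ is spanned by the monomials in $y_3,\dots,y_r$. It has dimension $\binom{r-2}t$, which gives (a).

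*Proof of (b).* We have $\Phi_j+\Phi_k=(\lambda_j+\lambda_k)E$. If $k\in T$, the monomial $x_jx_T$ is divisible by both $x_j$ and $x_k$. Applying the identity to it gives (b).

*Proof of (c).* Set $x_j=0$. By (16), this sends $A_j$ to zero. It sends $e_{j,T}$ to $(x_T,\lambda_jx_T)$, and these images are independent.

*Proof of (d).* Set $x_j=x_l=0$. This sends $A_j+A_l$ to zero. For $T$ avoiding $j$ and $l$, it sends $e_{j,T}$ and $e_{l,T}$ to $(x_T,\lambda_jx_T)$ and $(x_T,\lambda_lx_T)$. All these images are independent, since $\lambda_j\ne\lambda_l$.

Finally, let $(p,p')\in A_j\cap A_l$. Membership in $A_j$ gives $D_jp=D_j'p'=0$. Membership in $A_l$ gives $x_lp=x_lp'=0$, by (16). The product rule yields
$$(\lambda_l+\lambda_j)p=D_j(x_lp)+x_lD_jp=0,$$
$$\lambda_l(\lambda_l+\lambda_j)p'=D_j'(x_lp')+x_lD_j'p'=0.$$
Hence $p=p'=0$. ∎

## Appendix B: Proof of Lemma 3

We begin with (9). Fix $n\ge2$, and let
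$$B_1=[N]\setminus\{n\},\qquad B_2=\{n,\dots,N\},\qquad C=(\Pi_{B_1},\Pi_{B_2}).$$
By (P3), we have $H(Z|W_B)=H(C|W_B)+H(Z|C)$ for each $B\in\{B_1,B_2,B_1\cap B_2\}$. Therefore
$$
\begin{aligned}
&H(Z|W_{-n})+H(Z|W_{\ge n})-H(Z|W_{>n})\\
&\quad=H(Z|C)+H(C|W_{B_1})+H(C|W_{B_2})-H(C|W_{B_1\cap B_2})\\
&\quad\overset{(a)}{\ge}H(Z|C)\\
&\quad\overset{(b)}{\ge}\sum_{f:\ n\in\operatorname{im}f,\ n\ne\min\operatorname{im}f}w(f).
\end{aligned}
$$
Step $(a)$ holds because the files are independent, so $B\mapsto H(C|W_B)$ is submodular, and it vanishes at $B_1\cup B_2=[N]$.

Step $(b)$ is Lemma 2. Indeed, by (P3), a requester labeled $n$ supplies $\Pi_{B_1}$, and a requester with a smaller label supplies $\Pi_{B_2}$.

For $n=1$, the first and last expressions are both zero. Sum over all $n$. The differences $H(Z|W_{\ge n})-H(Z|W_{>n})$ add up to $-H(Z)=-N/2$, and each $f$ is counted $|\operatorname{im}f|-1$ times. This proves (9).

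We turn to (10). The next step adapts the three-user argument in the proof of $18M+8R\ge25$ in [11], with $W_{-n}$ and $W_n$ in the roles of the two files. Fix $n$, take any three users $1,2,3$, and put
$$C_1=(P^1_{2,n},Q^1_{3,n}),\qquad C_2=(P^2_{1,n},Q^2_{3,n}),\qquad C_3=(Q^3_{1,n},Q^3_{2,n}).$$
Each $C_i$ is a function of $Z_i$. By (P2), each of $(C_1,C_3)$ and $(C_2,C_3)$ determines $W_{-n}$, while $(C_1,C_2)$ determines $W_n$. Thus
$$
\begin{aligned}
H(C_1)+H(C_2)+2H(C_3)&\ge H(C_1,C_3,W_{-n})+H(C_2,C_3,W_{-n})\\
&\ge H(C_1,C_2,C_3,W_{-n})+H(C_3,W_{-n})\\
&\ge N+H(C_3)+H(W_{-n}|Z_3),
\end{aligned}
$$
where the second step is submodularity. Substitute $H(C_i)=N/2-H(Z_i|C_i)$ and $H(W_{-n}|Z_3)=N/2-1+H(Z_3|W_{-n})$ to get
$$1-H(Z_3|W_{-n})\ge\sum_{i=1}^3H(Z_i|C_i).$$

By user symmetry, for any distinct $k,l\in J$,
$$
\begin{aligned}
1-H(Z|W_{-n})&\ge2H(Z|Q_{k,n},P_{l,n})+H(Z|Q_{k,n},Q_{l,n})\\
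&\ge2\sum_{f:\,f(k)=n\ne f(l)}w(f)+\sum_{f:\,f(k)=f(l)=n}w(f),
\end{aligned}
$$
where the last step is Lemma 2. Summing over $n$ and averaging over the pairs $k,l$ proves (10). ∎

## Appendix C: Converse Proof of Theorem 4(1)

Fix the sender set $S$ and number the requesters by $[r]$. For $j\in S$, let $P^j_{k,B}$ be the table of $W_B$ as a function of $(Z_k,Z_{S\setminus\{j\}})$, with $Z_j$ fixed at its actual value.

The signal of sender $j$ determines $P^j_{k,\{d_k\}}$, because the other signals are functions of $Z_{S\setminus\{j\}}$. Also, the tables $(P^j_{k,B})_{j\in S}$ together with $Z_k$ determine $W_B$. To see this, move between two values of $Z_S$ with the same tables by changing one coordinate at a time. No step changes $W_B$.

For $t\le r$ and disjoint sets $B_1,\dots,B_t\subseteq[N]$ of sizes $m_1,\dots,m_t$, define the *excess*
$$\xi(m_1,\dots,m_t)=\sum_{j\in S}H(P^j_{1,B_1},\dots,P^j_{t,B_t})-\frac s{s+1}\sum_im_i.$$
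By symmetry, it depends only on the multiset of sizes. The empty list has excess zero. Writing $1^k$ for $k$ entries equal to one, we have
$$R\ge\frac{sr}{s+1}+\xi(1^r).$$
It remains to prove that $\xi(1^r)\ge0$.

#### 1) Three bounds on the excess

Put $\delta(m)=H(W_{[m]}|Z_S)-\frac m{s+1}$. This function is concave and vanishes at $0$ and $N$, so it is nonnegative. We claim that
$$\xi(m)\ge s\,\delta(m),\tag{17}$$
$$\xi(m_1,\dots,m_t)\ge-\sum_i\delta(m_i),\tag{18}$$
$$\xi(\mathbf m,1)\ge\frac1m\,\xi(\mathbf m,m)+\Big(1-\frac1m\Big)\xi(\mathbf m).\tag{19}$$
In (19), the list $\mathbf m$ has fewer than $r$ entries and sum at most $N-m$.

Inequality (17) follows from $H(P^j_{k,B})\ge H(W_B|Z_k,Z_{S\setminus\{j\}})$ and user symmetry.

For (18), let $C$ collect all the tables in the definition of $\xi$. It is a function of $Z_S$, and
$$I(Z_S;W_{B_i}|C)\le I(Z_S;Z_i|C)=0,$$
where $Z_i$ is the cache of requester $i$. Since the $W_{B_i}$ are independent,
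$$H(C)\ge\sum_iI(C;W_{B_i})=\sum_iI(Z_S;W_{B_i})=\sum_i\Big(\frac{s\,m_i}{s+1}-\delta(m_i)\Big).$$
The sum of the entropies in $\xi$ is at least $H(C)$, so (18) follows.

For (19), subadditivity and file symmetry give
$$\xi(\mathbf m,m)-\xi(\mathbf m)\le m\,[\xi(\mathbf m,1)-\xi(\mathbf m)].$$
Replacing one request by a block of requests in this way is a step used in [4], [11]. We iterate it, choosing each block size according to the number of unused files.

#### 2) Iteration

Put $\rho=r-1$, so that $N\ge12\rho$. Choose $m_0\in[4\rho]$ to maximize $\delta$ on $[4\rho]$, and put $\delta_0=\delta(m_0)$.

We claim the following. Suppose that $m_1,\dots,m_t\in[4\rho]$, that $t+k\le\rho$, and that
$$\sigma:=8\rho-\sum_{i=1}^tm_i-2k\ge1.$$
Then
$$\xi(m_0,m_1,\dots,m_t,1^k)\ge s\delta_0\Big(1-3t-\frac{6k}\sigma\Big).\tag{20}$$

We use induction on $k$. For $k=t=0$, the claim is (17). For $k=0$ and $t\ge1$, inequality (18) gives the lower bound $-(t+1)\delta_0$, which is at least $s\delta_0(1-3t)$.

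For $k\ge1$, apply (19) to the last entry with $m=\lceil\sigma/2\rceil$. We have $m\le4\rho$ and $m\le\sigma$, so both resulting lists use at most $12\rho$ files. Their values of $\sigma$ are
$$\sigma_1=\sigma+2-m\ge\sigma/2,\qquad\sigma_2=\sigma+2.$$
By the induction hypothesis, the left side of (20) is at least $s\delta_0$ times
$$1-3t-\frac3m-6(k-1)\Big(\frac1{m\sigma_1}+\frac{1-1/m}{\sigma_2}\Big).$$
Now $3/m\le6/\sigma$, and
$$\frac1{m\sigma_1}+\frac{1-1/m}{\sigma_2}=\frac{1+1/\sigma_1}{\sigma_2}\le\frac{1+2/\sigma}{\sigma+2}=\frac1\sigma.$$
This proves (20).

Take $t=0$ and $0\le k\le\rho$. Then $\sigma=8\rho-2k\ge6\rho\ge6k$, so (20) gives $\xi(m_0,1^k)\ge0$. By (19) with $m=m_0$,
$$\xi(1^{k+1})\ge\frac1{m_0}\,\xi(m_0,1^k)+\Big(1-\frac1{m_0}\Big)\xi(1^k).$$
Starting from the empty list, we conclude that $\xi(1^r)\ge0$. ∎
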